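\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\Sc}{{\cS^c}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The Strong Converse for the Gaussian\\ Multiple-Access Channel under $t$-Wise Independence:\\ Thresholds and Decay Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the $K$-user Gaussian multiple-access channel at blocklength $n$, Han and Yagi bounded the probability of correct decoding above
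capacity by $O(K^3/\sqrt n)$, and they observed that their key estimate needs only pairwise independence of the inputs. We determine how
far limited independence can carry such a bound. Fix the noise power $N$, an integer $t\ge2$ and a total power $P$, shared equally by
$K=K_n$ users with $\log K=o(n)$. The messages are uniform and may have any $t$-wise independent joint law, and the sum rate $R$ is their
min-entropy per channel use. We prove that the strong converse at the sum rate $\frac12\log(1+P/N)$ holds for all such laws if and only if
$K=o(\sqrt n)$ when $t=2$, if and only if $K=o(n)$ when $t=3$, and always when $t\ge4$. Let $R$ be fixed above this sum rate. Far beyond
the two thresholds, the largest probability of correct decoding, over message laws and codes, tends to $P/(N(e^{2R}-1))$. For every $t$,
it is exactly of order $n^{-\lfloor t/4\rfloor}$ once $K$ exceeds a suitable multiple of $n$. For fixed $K$, pairwise independence already
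makes it exponentially small. The upper bounds split each input into a rate-distortion reproduction and a sub-Gaussian residual.
The lower bounds come from codes in which groups of users beamform in a way that no $t$ users can detect.
\end{abstract}

\begin{center}
\textbf{Index Terms}
\end{center}
\begin{quote}\small
Information spectrum, Gaussian multiple-access channel, strong converse, $t$-wise independence, many users, rate-distortion theory
\end{quote}

%% ====================================================================
\section{Introduction}\label{sec:intro}

\subsection{Background}

The strong converse for the Gaussian multiple-access channel (MAC) with a fixed number of users is due to Fong and Tan \cite{FT16},
who built on the wringing method of Dueck \cite{Dueck81} and Ahlswede \cite{Ahl82}. For two users, Kosut \cite{Kos22} reduced the
remainder in the rate to $O(n^{-1/2})$, and Tan \cite{Tan26} found the exact second-order region at the corner points. Han and Yagi
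\cite{HY} recently gave a short information spectrum proof for $K$ users. At a fixed total power and a fixed rate above capacity, their
spectrum estimate \cite[Lemma~4]{HY} bounds the probability of correct decoding by $O(K^3/\sqrt n)$.

Two comments in \cite{HY} prompted this work. The first is that independence enters the estimate only through pairs of users
\cite[Remark~6]{HY}. The second attributes the slow decay in $n$ to the use of Chebyshev's inequality \cite[Remark~9]{HY}. One would
expect higher moments to improve the dependence on both $n$ and $K$. A moment of fixed order, however, involves only a fixed number $t$
of users at a time, so whatever it proves remains true for $t$-wise independent inputs. We therefore ask for the best bounds that are
true under $t$-wise independence. The question also has a direct meaning: messages are $t$-wise independent, for example, when they
are shares of a secret or symbols of a maximum distance separable code. As in the many-access setting \cite{CCG17}, we let $K$ grow with $n$.

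\subsection{Contributions and Organization}

Let $\sfC(P)\equiv\frac12\log(1+P/N)$. We write $p_t(n,K,R)$ for the largest probability of decoding all $K$ messages when each user has
power $P/K$, the messages are uniform and $t$-wise independent, and their joint min-entropy is at least $nR$. Both the code and the joint
law of the messages are optimized. In this summary $t$, $P$, $N$ and $R>\sfC(P)$ are fixed, and $\log K=o(n)$.
\begin{itemize}
\item In Sec.~\ref{sec:lemmas} we define the model and state two lemmas. The second (Lemma~\ref{lem:res}) says that the residual of an
optimal rate-distortion test channel is sub-Gaussian for every bounded source.
\item In Sec.~\ref{sec:upper} we bound the upper tail of the information spectrum (Lemma~\ref{lem:spec}). Under pairwise independence,
$K^3/\sqrt n$ is replaced by the smaller of $K^2/n$ and $e^{-\Omega(n/K^3)}$. We obtain $K/n$ for $t=3$, and $n^{-\lfloor t/4\rfloor}$, with no
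dependence on $K$, for $t\ge4$. The lemma covers all subsets of users and all powers.
\item In Sec.~\ref{sec:lower} we construct codes with exactly $t$-wise independent messages that give lower bounds on $p_t$
(Lemma~\ref{lem:code}).
\item In Sec.~\ref{sec:sc} we combine the two sides. If $K$ is at least a large multiple of $n$, then $p_t$ is exactly of order
$n^{-\lfloor t/4\rfloor}$ (Theorem~\ref{thm:poly}). The strong converse holds exactly for $K=o(\sqrt n)$ if $t=2$, exactly for $K=o(n)$ if $t=3$,
and always if $t\ge4$ (Corollary~\ref{cor:sc}). If $K/\sqrt n\to\infty$ for $t=2$, or $K/n\to\infty$ for $t=3$, the largest sum rate with error
probability $\varepsilon\in(0,1)$ is $\sfC(P/(1-\varepsilon))$ (Theorem~\ref{thm:limit}).
\end{itemize}
Sec.~\ref{sec:disc} relates the results to earlier work, and Sec.~\ref{sec:conc} lists the ranges of $K$ in which our bounds do not meet.

\subsection{How to Read This Paper}

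Secs.~\ref{sec:upper} and \ref{sec:lower} can be read in either order, and neither uses a result of \cite{HY}.

The following picture explains the thresholds. Assign each of the $n$ time slots to a group of users. A slot is \emph{on} if its users
send positively correlated symbols, which raises the received power, and \emph{off} if they send negatively correlated symbols. On
average the two correlations cancel. Decoding above capacity succeeds when all slots are on, so we want the slots to switch together.
A set of users can detect this coordination only if it has two members in each of two slots. No pair of users can do so if any two
groups share at most one user, and this can be arranged when $K$ is of order $\sqrt n$. No triple can do so if the groups are disjoint,
which needs $K$ of order $n$. With disjoint groups, $t$ users can examine $\lfloor t/2\rfloor$ slots. The states of the slots must then be
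$\lfloor t/2\rfloor$-wise independent, and the best probability that all are on is of order $n^{-\lfloor t/4\rfloor}$. Sec.~\ref{sec:upper} shows that
no other scheme improves these thresholds or this order.

\subsection{Notation}

We use natural logarithms, and $[1:K]\equiv\{1,\ldots,K\}$. The superscript $n$ is omitted from vectors in $\R^n$. The density of
$\cN(0,\Sigma)$ is $\varphi_\Sigma$, and $\preceq$ is the positive semidefinite order. Random variables are \emph{$t$-wise independent} if
every $t$ or fewer of them are mutually independent. A real random variable $T$ is \emph{$\tau$-sub-Gaussian} if
$\E e^{\lambda T}\le e^{\lambda^2\tau^2/2}$ for all real $\lambda$. The letters $c$ and $c_q$ denote positive constants that may change from line to
line; $c_q$ depends only on $q$.

%% ====================================================================
\section{The Model and Two Basic Lemmas}\label{sec:lemmas}

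\subsection{The Gaussian MAC with $t$-Wise Independent Messages}

The channel is
\begin{equation}\label{eq:channel}
Z=X_1+\cdots+X_K+V,\qquad V\sim\cN(0,NI_n),\qquad\|X_k\|^2\le nP_k\ \text{almost surely},
\end{equation}
with $V$ independent of the inputs and messages. Its transition density is $W(z\mid x_{[1:K]})=\varphi_{NI}(z-\sum_kx_k)$. The total power
is $P\equiv\sum_kP_k>0$.

\begin{definition}\label{def:code}
Let $t\ge2$. An \emph{$(n,K,R,t)$ code} consists of
\begin{itemize}
\item a message tuple $J=(J_1,\ldots,J_K)$ with $t$-wise independent components, each uniform on a finite set, such that
$\Pr\{J=j\}\le e^{-nR}$ for every tuple $j$;
\item codewords $x_k(j_k)\in\R^n$ with $\|x_k(j_k)\|^2\le nP_k$, user $k$ sending $X_k=x_k(J_k)$;
\item disjoint decoding regions $D_j\subseteq\R^n$, one for each tuple $j$.
\end{itemize}
Its probability of correct decoding is $\Pr\{Z\in D_J\}$. For $P_1=\cdots=P_K=P/K$, the supremum of this probability over all
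$(n,K,R,t)$ codes is denoted by $p_t(n,K,R)$.
\end{definition}

An ordinary code with mutually independent messages and sum rate at least $R$ is an $(n,K,R,t)$ code for every $t$. The encoders are
still separate and deterministic, and the receiver must still recover every message.

For nonempty $\cS\subseteq[1:K]$ put $P_\cS\equiv\sum_{k\in\cS}P_k$ and
\begin{equation}\label{eq:density}
\iota_\cS\equiv\frac1n\log\frac{W(Z\mid X_{[1:K]})}{P_{Z|X_\Sc}(Z\mid X_\Sc)}.
\end{equation}
The denominator is a mixture of Gaussian densities, so $\iota_\cS$ is defined for every joint law of the inputs.

\subsection{The Two Basic Lemmas}

The first lemma is the bound of Verd\'u and Han \cite{VH94}, written for a nonuniform message.

\begin{lemma}[Converse lemma]\label{lem:conv}
For every $(n,K,R,t)$ code, every positive probability density $g$ on $\R^n$ and every $\gamma>0$,
\begin{equation}\label{eq:conv}
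\Pr\{Z\in D_J\}\le\Pr\Bigl\{\frac1n\log\frac{W(Z\mid X_{[1:K]})}{g(Z)}>R-\gamma\Bigr\}+e^{-n\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
The probability that decoding is correct while $W(Z\mid X_{[1:K]})\le e^{n(R-\gamma)}g(Z)$ is at most
$\sum_je^{-nR}e^{n(R-\gamma)}\int_{D_j}g\le e^{-n\gamma}$.
\end{proof}

The second lemma concerns a single input. It is proved in Appendix~\ref{app:res}.

\begin{lemma}[Sub-Gaussian residual]\label{lem:res}
Let $X$ be a random vector in $\R^n$ with $\|X\|^2\le b$ almost surely. There is a probability measure $\rho$ on $\{u:\|u\|^2\le b\}$
with the following property. Put
\[
\jmath(x)\equiv-\log\int e^{-\|x-u\|^2/2}\rho(du)\ge0.
\]
Given $X=x$, draw $U$ from the law $e^{\jmath(x)-\|x-u\|^2/2}\rho(du)$, and let $Y\equiv X-U$. Then
\begin{gather}
\E e^{\jmath(X)-b/2}\le1,\label{eq:res1}\\
\E e^{\langle v,Y\rangle}\le e^{\|v\|^2/2}\quad\text{for all }v\in\R^n,\label{eq:res2}\\
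\E Y=0,\qquad\E\|Y\|^2\le b,\qquad\|Y\|^2\le4b\ \text{almost surely}.\label{eq:res3}
\end{gather}
\end{lemma}

\begin{remark}[On Lemma~\ref{lem:res}]
The measure $\rho$ is an optimal reproduction law for squared-error distortion at a fixed slope of the rate-distortion curve. The lemma
follows from the classical optimality condition for such laws \cite{Csi74}, and $\jmath$ is the tilted information of \cite{KV12} up to
an additive constant. Informally, $U$ holds the part of $X$ that has much energy and little information. By \eqref{eq:res1}, the energy
removed pays for the description of $U$.
\end{remark}

%% ====================================================================
\section{An Upper Bound on the Information Spectrum}\label{sec:upper}

\subsection{The Spectrum Bound}

\begin{lemma}[Spectrum bound]\label{lem:spec}
Let the inputs in \eqref{eq:channel} be $t$-wise independent, with arbitrary powers $P_k$. For every nonempty $\cS\subseteq[1:K]$ with
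$m\equiv|\cS|$, every $n$, every $0<\gamma\le1$ and every integer $q\ge1$,
\begin{equation}\label{eq:spec}
\Pr\{\iota_\cS>\sfC(P_\cS)+6\gamma\}\le
\begin{cases}
5\exp\bigl(-\gamma^2n/(8m^3)\bigr)&\text{if }t\ge2,\\
c_1m^2/(\gamma^3n)&\text{if }t\ge2,\\
c_1m/(\gamma^3n)&\text{if }t\ge3,\\
c_q/(\gamma^3n)^{q}&\text{if }t\ge4q.
\end{cases}
\end{equation}
The constants do not depend on the inputs, the number of users, the powers or $N$.
\end{lemma}

We use two standard inequalities. For independent centered real variables $\xi_k$ and independent centered random vectors $Y_k$ in
a Euclidean space of any dimension,
\begin{align}
\E\Bigl(\sum_k\xi_k\Bigr)^{2q}&\le c_q\Bigl[\Bigl(\sum_k\E\xi_k^2\Bigr)^q+\sum_k\E\xi_k^{2q}\Bigr],\label{eq:ros}\\
\E\Bigl\|\sum_kY_k\Bigr\|^{2q}&\le c_q\,\E\Bigl(\sum_k\|Y_k\|^2\Bigr)^q.\label{eq:mz}
\end{align}
The first is Rosenthal's inequality \cite{Ros70}. The second is the Marcinkiewicz--Zygmund inequality, which follows from symmetrization
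and the Khintchine--Kahane inequality \cite{LT91}. Each left-hand side expands into terms with at most $2q$ indices. It therefore takes
the same value for $2q$-wise independent variables as for mutually independent ones with the same marginals.

\subsection{Proof of Lemma~\ref{lem:spec}}

\paragraph*{Roadmap of the proof}
We replace each input by its residual from Lemma~\ref{lem:res} (Step~1) and compare the channel with a Gaussian mixture (Step~2). This
leaves four fluctuating terms (Step~3). We bound their tails exponentially in Step~4 and through moments in Steps~5 and 6. The three
cases $t=2$, $t=3$ and $t\ge4$ differ in the treatment of the cross term in Step~5.

\emph{Step 0 (Normalization).} Scaling all signals and the noise by a common factor leaves $\iota_\cS$ and $\sfC(P_\cS)$ unchanged. We
may thus assume $P_\cS+N=1$, so that $\sfC(P_\cS)=-\frac12\log N$. Put $b_k\equiv nP_k$. In this proof the indices $j,k$ range over $\cS$,
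and $\sum_kb_k=nP_\cS\le n$.

\emph{Step 1 (Residuals).} Apply Lemma~\ref{lem:res} to each $X_k$ with $b=b_k$, obtaining $\rho_k$, $\jmath_k$, $U_k$ and $Y_k$. Draw the $U_k$
independently of one another given the inputs and the noise. The pairs $(X_k,Y_k)$ are then $t$-wise independent, and they are jointly
independent of $V$. Define
\[
Y\equiv\sum_kY_k,\qquad\Sigma\equiv\sum_k\E[Y_kY_k^\top],\qquad B\equiv(I+\gamma\Sigma)^{-1}\preceq I,\qquad
\tilde Y_k\equiv B^{1/2}Y_k,\qquad\Gamma_k\equiv\E[\tilde Y_k\tilde Y_k^\top].
\]
By \eqref{eq:res3}, $\tr\Sigma\le n$. Each eigenvalue $\mu$ of $\Sigma$ gives the eigenvalue $\mu/(1+\gamma\mu)$ of $\Gamma\equiv\sum_k\Gamma_k$. Hence
\begin{equation}\label{eq:Gamma}
\Gamma\preceq\gamma^{-1}I,\qquad\tr\Gamma\le n,\qquad\log\det(I+\gamma\Sigma)\le\gamma n.
\end{equation}
For $j\ne k$ let $\Xi_{jk}\equiv\langle\tilde Y_j,\tilde Y_k\rangle=\langle BY_j,Y_k\rangle$. Pairwise independence gives
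\begin{equation}\label{eq:Xi2}
\sum_{j\ne k}\E\Xi_{jk}^2=\sum_{j\ne k}\tr(\Gamma_j\Gamma_k)\le\tr\Gamma^2\le n/\gamma.
\end{equation}
Next, condition on $Y_j$ and apply \eqref{eq:res2} to $Y_k$, using $\|BY_j\|^2\le4b_j$. Since the roles of $j$ and $k$ can be exchanged,
\begin{equation}\label{eq:Xisg}
\Xi_{jk}\text{ is }2\sqrt{\min\{b_j,b_k\}}\text{-sub-Gaussian}.
\end{equation}

\emph{Step 2 (Change of measure).} Let $\tilde Z\equiv Z-\sum_{l\in\Sc}X_l$, so that $Y+V=\tilde Z-\sum_kU_k$. Define
\[
g(z)\equiv\int\varphi_{I+\gamma\Sigma}\Bigl(z-\sum_ku_k\Bigr)\prod_k\rho_k(du_k),\qquad
\ell\equiv\sum_k\Bigl(\jmath_k(X_k)-\frac{\|Y_k\|^2}2\Bigr)+\log\frac{\varphi_{NI}(V)}{\varphi_{I+\gamma\Sigma}(Y+V)}.
\]
The first sum in $\ell$ is the logarithm of the conditional density of $(U_k)_{k\in\cS}$ with respect to $\prod_k\rho_k$. Therefore
$\E[e^{-\ell}\mid X_{[1:K]},V]=g(\tilde Z)/W(Z\mid X_{[1:K]})$, and
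\[
\E e^{n\iota_\cS-\ell}=\E\frac{g(\tilde Z)}{P_{Z|X_\Sc}(Z\mid X_\Sc)}=1,
\]
because for fixed $X_\Sc$ the numerator is a probability density in $Z$. By Markov's inequality,
\begin{equation}\label{eq:com}
\Pr\{n\iota_\cS>\ell+n\gamma\}\le e^{-n\gamma}.
\end{equation}
This step does not require $X_\cS$ and $X_\Sc$ to be independent.

\emph{Step 3 (A pathwise bound).} Writing out the Gaussian densities,
\[
\ell=n\sfC(P_\cS)+\frac12\log\det(I+\gamma\Sigma)+\sum_k\jmath_k(X_k)-\frac12\sum_k\|Y_k\|^2+\frac12(Y+V)^\top B(Y+V)-\frac{\|V\|^2}{2N}.
\]
Since $B\preceq I$,
\[
(Y+V)^\top B(Y+V)\le\sum_k\|Y_k\|^2+\sum_{j\ne k}\Xi_{jk}+2\langle BY,V\rangle+\|V\|^2.
\]
The terms $\|Y_k\|^2$ cancel. Using \eqref{eq:Gamma}, $1-N=P_\cS$ and $\sum_kb_k=nP_\cS$, we get
$\ell\le n\sfC(P_\cS)+n\gamma/2+\sum_{i=1}^4T_i$, where
\[
T_1\equiv\frac12\sum_{j\ne k}\Xi_{jk},\qquad T_2\equiv\langle BY,V\rangle,\qquad T_3\equiv\frac{P_\cS}2\Bigl(n-\frac{\|V\|^2}N\Bigr),\qquad
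T_4\equiv\sum_k\xi_k,\quad\xi_k\equiv\jmath_k(X_k)-\frac{b_k}2.
\]
With \eqref{eq:com}, this yields
\begin{equation}\label{eq:union}
\Pr\{\iota_\cS>\sfC(P_\cS)+6\gamma\}\le e^{-n\gamma}+\sum_{i=1}^4\Pr\{T_i>n\gamma\}.
\end{equation}

\emph{Step 4 (Exponential tails).} By H\"older's inequality, a sum of $\tau_i$-sub-Gaussian variables is $(\sum_i\tau_i)$-sub-Gaussian,
whatever their dependence. Also $\sum_k\sqrt{b_k}\le\sqrt{mn}$. By \eqref{eq:Xisg}, $T_1$ is thus $m\sqrt{mn}$-sub-Gaussian. Given $Y$, the
variable $T_2$ is centered Gaussian with variance at most $\|Y\|^2\le4mn$. A chi-square variable with $n$ degrees of freedom falls below
$n-x$, $x>0$, with probability at most $e^{-x^2/(4n)}$. Finally, convexity and \eqref{eq:res1} give
$\E e^{T_4/m}\le\frac1m\sum_k\E e^{\xi_k}\le1$. The four probabilities in \eqref{eq:union} are therefore at most
\[
e^{-\gamma^2n/(2m^3)},\qquad e^{-\gamma^2n/(8m)},\qquad e^{-\gamma^2n},\qquad e^{-\gamma n/m}.
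\]
This proves the first line of \eqref{eq:spec}.

\emph{Step 5 (Moments of the cross term).} For $t\ge2$, the triangle inequality in $L^2$, the Cauchy--Schwarz inequality and
\eqref{eq:Xi2} give
\begin{equation}\label{eq:T1two}
\E T_1^2\le m^2\sum_{j\ne k}\E\Xi_{jk}^2\le m^2n/\gamma.
\end{equation}
For $t\ge3$ we have $\E[\Xi_{jk}\Xi_{jl}]=0$ for distinct $j,k,l$, since the residuals are centered. The triangle inequality is then needed
only for the sum over $j$, and
\begin{equation}\label{eq:T1three}
\E T_1^2\le m\sum_j\E\Bigl(\sum_{k:k\ne j}\Xi_{jk}\Bigr)^2\le mn/\gamma.
\end{equation}

Now let $t\ge4q$. Each term of $T_1^{2q}$ involves at most $4q$ users, so we may compute $\E T_1^{2q}$ as if the residuals were mutually
independent. For $\cA\subseteq\cS$ put $Y'\equiv\sum_{k\notin\cA}\tilde Y_k$ and $T_\cA\equiv\sum_{j\in\cA}\langle\tilde Y_j,Y'\rangle$. The average of
$2T_\cA$ over all subsets $\cA$ is $T_1$, so by Jensen's inequality it suffices to bound $\E T_\cA^{2q}$ for each $\cA$. Apply \eqref{eq:ros}
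conditionally on $Y'$, and then apply it to each $\langle\tilde Y_j,Y'\rangle$ conditionally on $\tilde Y_j$. Using $\Gamma\preceq\gamma^{-1}I$ both
times,
\begin{align*}
\E T_\cA^{2q}&\le c_q\Bigl[\gamma^{-q}\E\|Y'\|^{2q}+\sum_{j\in\cA}\E\langle\tilde Y_j,Y'\rangle^{2q}\Bigr]\\
&\le c_q\Bigl[\gamma^{-q}\E\|Y'\|^{2q}+\gamma^{-q}\sum_j(4b_j)^q+\sum_{j\ne k}\E\Xi_{jk}^{2q}\Bigr].
\end{align*}
The first two terms are at most $c_q(n/\gamma)^q$, by \eqref{eq:mz}, \eqref{eq:res3} and $\sum_jb_j\le n$. For $q=1$ the third is bounded in
\eqref{eq:Xi2}. For $q\ge2$, \eqref{eq:Xisg} gives $\E\Xi_{jk}^{2q}\le c_q\min\{b_j,b_k\}^q\le c_q(b_jb_k)^{q/2}$, and
$(\sum_jb_j^{q/2})^2\le n^q$. Thus
\begin{equation}\label{eq:T1four}
\E T_1^{2q}\le c_q(n/\gamma)^q\qquad(t\ge4q).
\end{equation}

\emph{Step 6 (Moments of the other terms).} Here $t\ge2q$ suffices. Conditioning on $Y$ and using \eqref{eq:mz},
$\E T_2^{2q}\le c_q\E\|Y\|^{2q}\le c_qn^q$. Applying \eqref{eq:ros} to the coordinates of the noise gives $\E T_3^{2q}\le c_qn^q$.

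For $T_4$, let $\psi(x)\equiv x$ for $x\ge0$ and $\psi(x)\equiv e^x-1$ for $x<0$. Then $x\le\psi(x)\le e^x-1$. By \eqref{eq:res1},
$\E\psi(\xi_k)\le0$, and so
\[
T_4\le T_4'\equiv\sum_k\bigl(\psi(\xi_k)-\E\psi(\xi_k)\bigr).
\]
For every integer $s\ge2$ we have $|\psi(x)|^s\le s!\,(e^x-1-x)$. For $x\ge0$ this follows from the exponential series. For $x<0$, put
$y\equiv1-e^x\in(0,1)$; then $e^x-1-x=-y-\log(1-y)\ge y^2/2$. By \eqref{eq:res1} and $\jmath_k\ge0$,
\[
\E|\psi(\xi_k)|^s\le-s!\,\E\xi_k\le s!\,b_k/2.
\]
Hence \eqref{eq:ros} gives $\E(T_4')^{2q}\le c_q(n^q+n)\le c_qn^q$.

Now apply Markov's inequality to each term of \eqref{eq:union}, and note that $e^{-n\gamma}\le q!/(n\gamma)^q$. Taking $q=1$ with
\eqref{eq:T1two} or \eqref{eq:T1three} gives the second and third lines of \eqref{eq:spec}. Using \eqref{eq:T1four} gives the
fourth.\hfill$\Box$

%% ====================================================================
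\section{A Lower Bound: Codes with $t$-Wise Independent Messages}\label{sec:lower}

Throughout this section $P_k=P/K$. For $R>\sfC(P)$ let
\[
P_R\equiv N(e^{2R}-1)>P,
\]
so that $\sfC(P_R)=R$. We fix $t\ge2$, $R>\sfC(P)$, $0<\pi_0<P/P_R$ and $0<\delta<1$. All constants may depend on these numbers and on
$P$ and $N$, but not on $n$ or $K$. We work in the range
\begin{equation}\label{eq:range}
A\sqrt n\le K\le e^{n/A},
\end{equation}
where $A$ is a large constant. This range forces $n\ge A\log A$, so $n$ is large as well.

\subsection{One Time Slot}

For $\sigma\in\{\pm1\}^r$ write $s(\sigma)\equiv r^{-1/2}\sum_{l=1}^r\sigma_l$. The next lemma, proved in Appendix~\ref{app:slot}, provides the
law $\nu_1$ of the signs in a slot that is on and the law $\nu_0$ in a slot that is off.

\begin{lemma}[Laws in one slot]\label{lem:slot}
There are constants $0<P_0<P$, $R'>R$, $a>0$, $\kappa\ge2$, $r_0$ and $\pi\in(0,1)$, with $\pi=\pi_0$ if $t\le3$, such that for every
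$r\ge r_0$ there are laws $\nu_0,\nu_1$ on $\{\pm1\}^r$ with the following properties.
\begin{itemize}
\item[(a)] Both are invariant under $\sigma\mapsto-\sigma$, and both give mass at most $\kappa2^{-r}$ to each point.
\item[(b)] Under $\pi\nu_1+(1-\pi)\nu_0$, the $r$ signs are uniform and $t$-wise independent.
\item[(c)] Under $\nu_1$, $|s(\sigma)|\le a$ almost surely and $I(\sigma;\sqrt{P_0}\,s(\sigma)+V_1)\ge R'$, where $V_1\sim\cN(0,N)$ is independent of $\sigma$.
\end{itemize}
\end{lemma}

We enlarge the integer $r_0$ so that
\begin{equation}\label{eq:r0}
r_0\ge2,\qquad(1+1/r_0)^2P_0\le P,\qquad\kappa2^{-r_0}\le e^{-3R'}.
\end{equation}

\subsection{The Groups and the States of the Slots}

\begin{lemma}[Groups]\label{lem:groups}
In the range \eqref{eq:range}, there are integers $r\ge r_0$ and $d\le\sqrt n$ with $dP_0/r\le nP/K$, and sets $G_1,\ldots,G_n$ of $r$ users
each, such that any two sets share at most one user and each user lies in at most $d$ sets. Moreover:
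\begin{itemize}
\item \emph{Case I.} If $K\ge r_0n$, the sets are disjoint.
\item \emph{Case II.} If $K<r_0n$, then $r=r_0^2$ and $d\le4rn/K$, and the sets can be colored with $d$ colors so that sets of the same
color are disjoint.
\end{itemize}
\end{lemma}

\begin{proof}
In Case I take $r\equiv\lfloor K/n\rfloor$, $d\equiv1$ and any $n$ disjoint sets of size $r$. Then $dK/(rn)\le1+1/r_0$.

In Case II take $r\equiv r_0^2$, $w\equiv\lfloor K/r\rfloor$ and $d\equiv\lceil n/w\rceil$. For large $A$ we have $w\ge\max\{r_0,K/(2r)\}$. Since $w<n/r_0$,
\[
dw\le(1+1/r_0)n,\qquad d\le4rn/K,\qquad dK/(rn)\le d(w+1)/n\le(1+1/r_0)^2.
\]
If $A^2\ge8r^3$, then $rd\le4r^2n/K\le K/(2r)\le w$, and so $d^2\le dw/r\le n$. Label $rw$ of the users by the pairs
$(l,z)\in[1:r]\times\mathbb Z_w$. For $x\in\mathbb Z_w$ and $y\in[1:d]$, consider the set $\{(l,x+ly):l\in[1:r]\}$ and give it the color $y$.
The $w$ sets of one color are disjoint, so each user lies in at most $d$ sets. If the sets for $(x,y)$ and $(x',y')$ share two users, then
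$(l-l')(y-y')\equiv0\pmod w$ for some $l\ne l'$. This product has absolute value less than $rd\le w$. Hence $y=y'$, and then $x=x'$. Keep any
$n$ of these $dw\ge n$ sets.

In both cases, $dP_0/r\le nP/K$ follows from \eqref{eq:r0}.
\end{proof}

Let $\cF$ be the family of all $F\subseteq[1:n]$ for which some set $\cT$ of at most $t$ users satisfies $|G_i\cap\cT|\ge2$ for every
$i\in F$. This family is closed under taking subsets. Each of its members has at most $\binom t2$ elements, because a pair of users lies in
at most one group. We call a random state vector $\Theta\in\{0,1\}^n$ \emph{admissible} if $(\Theta_i)_{i\in F}$ is i.i.d.\ Bernoulli$(\pi)$ for
every $F\in\cF$. We write
\[
\omega\equiv\Pr\{\Theta_1=\cdots=\Theta_n=1\}.
\]

\begin{lemma}[States]\label{lem:states}
There is an admissible $\Theta$ with
\begin{itemize}
\item[(a)] $\omega=\pi$, if $t=2$, or if $t=3$ in Case I;
\item[(b)] $\omega\ge cK/n$, if $t=3$ in Case II;
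\item[(c)] $\omega\ge cn^{-\lfloor t/4\rfloor}$, for every $t$ in Case I;
\item[(d)] $\omega\ge cn^{-t/4}$, for every $t$ in Case II.
\end{itemize}
\end{lemma}

\begin{proof}
In (a), each $F\in\cF$ has at most one element. Let all $\Theta_i$ equal one Bernoulli$(\pi)$ variable.

For (b) and (c) we use a theorem of Peled, Yadin and Yehudayoff \cite[Corollary~1.3 and Eq.~(1.1)]{PYY11}: for fixed $h$ and $\pi$, the
largest probability that $L$ bits, $h$-wise independent and each Bernoulli$(\pi)$, are all equal to one is of order $L^{-\lfloor h/2\rfloor}$.
In (b), the groups indexed by any $F\in\cF$ are at most three and intersect pairwise, so their colors are distinct. Take $d$ three-wise
independent bits from the theorem, and give each slot the bit of its color. Then $\omega\ge c/d\ge cK/n$. In (c), each $F\in\cF$ has at
most $\lfloor t/2\rfloor$ elements, and we apply the theorem with $L=n$ and $h=\lfloor t/2\rfloor$.

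For (d) we first count $\cF$. Given $F\in\cF$, choose a pair in $G_i\cap\cT$ for each $i\in F$. These pairs form a graph on at most $t$
users, without isolated vertices, and the graph determines $F$. A user shares a group with at most $rd$ others, and $r$ is a constant
in Case II. The number of possible connected components with $h$ vertices, $2\le h\le t$, is thus at most $cKd^{h-1}\le cn^{h/2}$, since
$Kd\le4rn$ and $d\le\sqrt n$. Multiplying over the components gives $|\cF|\le cn^{t/2}$.

The rest follows the duality argument of O'Donnell and Zhao \cite{OZ18}. Let $\beta$ be the i.i.d.\ Bernoulli$(\pi)$ law on $\{0,1\}^n$, and
let $\mathbf 1\equiv(1,\ldots,1)$. Let $\mathcal V\subseteq L^2(\beta)$ be spanned by the orthonormal functions
$\prod_{i\in F}(\theta_i-\pi)/\sqrt{\pi(1-\pi)}$, $F\in\cF$. It contains every function of $(\theta_i)_{i\in F}$ for $F\in\cF$. By
hypercontractivity \cite[Sec.~10.3]{OD14}, a polynomial $f$ of degree at most $\binom t2$ satisfies
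$\|f\|_{L^2(\beta)}\le c\|f\|_{L^1(\beta)}$, with $c$ depending only on $t$ and $\pi$. Together with the Cauchy--Schwarz inequality, this gives
\[
|f(\mathbf 1)|\le c|\cF|^{1/2}\|f\|_{L^2(\beta)}\le\Lambda\|f\|_{L^1(\beta)}\quad(f\in\mathcal V),\qquad\text{with }\Lambda=cn^{t/4}.
\]
By the Hahn--Banach theorem there is a function $\phi$ with $|\phi|\le\Lambda$ and $\int f\phi\,d\beta=f(\mathbf 1)$ for all $f\in\mathcal V$. Add a
point mass $1/\Lambda$ at $\mathbf 1$ to the nonnegative measure $(1-\phi/\Lambda)\beta$. The result integrates every $f\in\mathcal V$, including
the constants, exactly as $\beta$ does. It is therefore the law of an admissible $\Theta$, and $\omega\ge1/\Lambda$.
\end{proof}

\subsection{The Code}

\begin{lemma}[Code construction]\label{lem:code}
If $A$ is large enough, then in the range \eqref{eq:range}, for every admissible $\Theta$,
\begin{equation}\label{eq:code}
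p_t(n,K,R)\ge(1-\delta)^2\omega.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1 (Messages and encoders).} There is one sign $\sigma_{i,k}$ for each slot $i$ and each user $k\in G_i$. The message $J_k$ is
the list of the signs of user $k$; a user in no group has a single message. Thus $J$ is an array
$(\sigma_1,\ldots,\sigma_n)\in(\{\pm1\}^r)^n$. At time $i$, user $k$ sends $\sqrt{P_0/r}\,\sigma_{i,k}$ if $k\in G_i$, and $0$ otherwise. Its energy is at
most $dP_0/r\le nP/K$, and the output is
\[
Z_i=\sqrt{P_0}\,s(\sigma_i)+V_i.
\]
Let $\cH$ be the family of nonempty sets of positions $(i,k)$ that involve at most $t$ users, and let
$\chi_H\equiv\prod_{(i,k)\in H}\sigma_{i,k}$. Then $|\cH|\le(K2^d)^t$. The messages are uniform and $t$-wise independent if and only if
$\E\chi_H=0$ for all $H\in\cH$.

\emph{Step 2 (A first message law).} Draw $\Theta$, and then draw the $\sigma_i$ independently with laws $\nu_{\Theta_i}$. Let $Q$ be the law
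of the array. We claim that
\begin{equation}\label{eq:Qzero}
\int\chi_H\,dQ=0\qquad(H\in\cH).
\end{equation}
Let $H_i$ be the part of $H$ in slot $i$. The integral equals $\E\prod_i\int\chi_{H_i}d\nu_{\Theta_i}$. If some $H_i$ has exactly one
element, its factor vanishes in both states by Lemma~\ref{lem:slot}(a). Otherwise $F\equiv\{i:H_i\ne\emptyset\}$ belongs to $\cF$. The states
on $F$ are then i.i.d., so the integral is $\prod_{i\in F}\int\chi_{H_i}d(\pi\nu_1+(1-\pi)\nu_0)$. This is zero by Lemma~\ref{lem:slot}(b),
which proves \eqref{eq:Qzero}.

We can write $Q=\omega\nu_1^{\otimes n}+Q'$ with $Q'\ge0$. By \eqref{eq:r0}, both $Q$ and $\nu_1^{\otimes n}$ give mass at most $e^{-3nR'}$ to each
array.

\emph{Step 3 (A decodable set of arrays).} Let $M\equiv\lceil e^{n(R+R')/2}\rceil$. Draw $M$ arrays independently from $\nu_1^{\otimes n}$, let
$\hat\nu$ be their empirical law, and put $\eta_H\equiv\int\chi_H\,d\hat\nu-\int\chi_H\,d\nu_1^{\otimes n}$. Take $A\ge4t/R$. We claim that the
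following hold with probability tending to one as $n\to\infty$, uniformly in the range \eqref{eq:range}:
\begin{itemize}
\item[(i)] the $M$ arrays are distinct;
\item[(ii)] if $J\sim\hat\nu$, maximum likelihood decoding among the $M$ arrays is correct with probability at least $1-\delta$;
\item[(iii)] $\sum_{H\in\cH}|\eta_H|\le\delta$.
\end{itemize}
The probability that (i) fails is at most $M^2e^{-3nR'}$, which tends to zero.

For (ii), consider the information density of one slot under $\nu_1$. Its mean is at least $R'$. Since $|s(\sigma_i)|\le a$, its absolute
value is at most $c(1+|V_i|)$, so its variance is bounded uniformly in $r$. Let $S_n$ be the sum of these $n$ independent densities,
and let $\gamma\equiv(R'-R)/4$. By Shannon's random coding bound \cite{Sha57}, the expected error probability is at most
$\Pr\{S_n\le\log M+n\gamma\}+e^{-n\gamma}$. This is $O(1/n)$ by Chebyshev's inequality, and Markov's inequality gives (ii).

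For (iii), each $\eta_H$ has mean zero and variance at most $1/M$. Hence
$\E\sum_H|\eta_H|\le|\cH|M^{-1/2}\le e^{nR/4}2^{t\sqrt n}e^{-nR/2}\to0$.

We now fix $M$ arrays satisfying (i)--(iii).

\emph{Step 4 (Restoring exact independence).} Let $\upsilon$ be the uniform law on all arrays. We give $J$ the law
\begin{equation}\label{eq:PJ}
P_J\equiv(1-\delta)(\omega\hat\nu+Q')+\Bigl(\delta-(1-\delta)\,\omega\sum_{H\in\cH}\eta_H\chi_H\Bigr)\upsilon.
\end{equation}
By (iii), the factor multiplying $\upsilon$ lies in $[0,2\delta]$, and its mean under $\upsilon$ is $\delta$. So $P_J$ is a probability law. The
functions $\chi_H$ are orthonormal under $\upsilon$. By \eqref{eq:Qzero}, for every $H\in\cH$,
\[
\int\chi_H\,dP_J=(1-\delta)\omega\eta_H-(1-\delta)\omega\eta_H=0.
\]
The messages are therefore uniform and $t$-wise independent. By (i), each array has probability at most
$M^{-1}+e^{-3nR'}+2\cdot2^{-rn}$, which is at most $e^{-nR}$ for large $n$. With the decoder of (ii) we have an $(n,K,R,t)$ code. Since
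$P_J\ge(1-\delta)\omega\hat\nu$, it decodes correctly with probability at least $(1-\delta)^2\omega$.
\end{proof}

%% ====================================================================
\section{The Strong Converse under $t$-Wise Independence}\label{sec:sc}

In this section $P,N>0$ are fixed. All upper bounds below remain valid for unequal powers with sum $P$.

\begin{theorem}[Decay rate for many users]\label{thm:poly}
For every $t\ge2$ and $R>\sfC(P)$ there is a constant $A=A(t,R,P,N)$ such that
\begin{align}
p_t(n,K,R)&\le An^{-\lfloor t/4\rfloor}&&\text{for all }n\text{ and }K,\label{eq:poly-up}\\
p_t(n,K,R)&\ge A^{-1}n^{-\lfloor t/4\rfloor}&&\text{for }An\le K\le e^{n/A},\label{eq:poly-low}\\
p_t(n,K,R)&\ge A^{-1}n^{-t/4}&&\text{for }A\sqrt n\le K\le e^{n/A}.\label{eq:poly-low2}
\end{align}
In particular, if $t$ is a multiple of $4$, the order in \eqref{eq:poly-up} is exact throughout $A\sqrt n\le K\le e^{n/A}$.
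\end{theorem}

\begin{proof}
Put $\gamma\equiv\min\{1,(R-\sfC(P))/7\}$. Lemma~\ref{lem:conv} with $g=P_Z$ gives
\begin{equation}\label{eq:link}
\Pr\{Z\in D_J\}\le\Pr\{\iota_{[1:K]}>\sfC(P)+6\gamma\}+e^{-n\gamma}.
\end{equation}
For $t\ge4$, \eqref{eq:poly-up} follows from the last line of \eqref{eq:spec} with $q=\lfloor t/4\rfloor$. For $t\le3$ it is trivial. The lower
bounds follow from Lemma~\ref{lem:code} and Lemma~\ref{lem:states}(c), (d), with $\delta=1/2$ and $\pi_0=P/(2P_R)$.
\end{proof}

\begin{theorem}[Pairwise and three-wise independence]\label{thm:small}
For every $R>\sfC(P)$ there is a constant $A=A(R,P,N)$ such that
\begin{align}
A^{-1}e^{-An/K^2}&\le p_2(n,K,R)\le A\min\bigl\{K^2/n,\ e^{-n/(AK^3)}\bigr\}&&\text{for }A\le K\le e^{n/A},\label{eq:two}\\
A^{-1}\min\{1,K/n\}&\le p_3(n,K,R)\le A\min\{1,K/n\}&&\text{for }A\sqrt n\le K\le e^{n/A}.\label{eq:three}
\end{align}
The two upper bounds hold for all $n$ and $K$.
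\end{theorem}

\begin{proof}
The upper bounds follow from \eqref{eq:link} and the first three lines of \eqref{eq:spec}. The lower bound in \eqref{eq:three} follows
from Lemma~\ref{lem:code} and Lemma~\ref{lem:states}(a), (b).

For $t=2$, the same lemmas give constants $A_0$ and $c_0\in(0,1)$ with
\begin{equation}\label{eq:block}
p_2(n',K,R)\ge c_0\qquad\text{for }A_0\sqrt{n'}\le K\le e^{n'/A_0}.
\end{equation}
Let $n_0\equiv\lfloor K^2/A_0^2\rfloor$. If $n\le n_0$, the lower bound in \eqref{eq:two} follows from \eqref{eq:block}. If $n>n_0$, divide the $n$
slots into $\lceil n/n_0\rceil$ blocks of nearly equal lengths. These lengths lie between $\lfloor n_0/2\rfloor$ and $n_0$, so each satisfies the
condition in \eqref{eq:block} once $K$ exceeds a constant. Use an independent message tuple and a separate code on each block. This
preserves uniformity, pairwise independence and the power constraints, and the min-entropies add. Hence
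$p_2(n,K,R)\ge c_0^{\lceil n/n_0\rceil}\ge c_0^{4A_0^2n/K^2}$.
\end{proof}

\begin{definition}
The \emph{strong converse holds under $t$-wise independence} for a sequence $\{K_n\}$ if $p_t(n,K_n,R)\to0$ for every $R>\sfC(P)$.
\end{definition}

\begin{corollary}[Thresholds]\label{cor:sc}
Let $\log K_n=o(n)$. The strong converse holds under pairwise independence if and only if $K_n=o(\sqrt n)$. It holds under three-wise
independence if and only if $K_n=o(n)$. When it fails, it fails at every rate $R>\sfC(P)$. For $t\ge4$ it holds for every sequence $\{K_n\}$.
\end{corollary}

\begin{proof}
The positive statements follow from the upper bounds in Theorems~\ref{thm:poly} and \ref{thm:small}. If $K_n/\sqrt n$ is bounded away
from zero along a subsequence, so is the left-hand side of \eqref{eq:two}. If $K_n/n$ is, so is the left-hand side of \eqref{eq:three}.
\end{proof}

Far beyond the thresholds, the limit of $p_t$ can be found exactly.

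\begin{theorem}[Beyond the thresholds]\label{thm:limit}
Let $\log K_n=o(n)$. Suppose that $t=2$ and $K_n/\sqrt n\to\infty$, or that $t=3$ and $K_n/n\to\infty$. Then, for every $R>\sfC(P)$,
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}p_t(n,K_n,R)=\frac{P}{N(e^{2R}-1)}.
\end{equation}
Consequently, for $0<\varepsilon<1$,
\begin{equation}\label{eq:epscap}
\sup\Bigl\{R:\liminf_{n\to\infty}p_t(n,K_n,R)\ge1-\varepsilon\Bigr\}=\sfC\Bigl(\frac P{1-\varepsilon}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Direct part.} Fix $\pi_0<P/P_R$ and $\delta$. For large $n$ we are in the range \eqref{eq:range}, and in Case I if $t=3$.
Lemmas~\ref{lem:states}(a) and \ref{lem:code} give $p_t\ge(1-\delta)^2\pi_0$. Let $\delta\downarrow0$ and $\pi_0\uparrow P/P_R$.

\emph{Converse part.} Fix $P<P'<P_R$ and a code. Let $X\equiv\sum_kX_k$ and $\bar X\equiv X-\E X$. Pairwise independence gives
$\E\|\bar X\|^2\le nP$, so $\Pr\{\|\bar X\|^2>nP'\}\le P/P'$. Apply Lemma~\ref{lem:conv} with $g$ the density of $\cN(\E X,(P'+N)I)$ and
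$\gamma\equiv(R-\sfC(P'))/2$. The random variable in \eqref{eq:conv} is
\[
\sfC(P')+\frac1{2n}\Bigl(\frac{\|\bar X+V\|^2}{P'+N}-\frac{\|V\|^2}N\Bigr).
\]
Given any value of $\bar X$ with $\|\bar X\|^2\le nP'$, it has mean at most $\sfC(P')$ and variance $O(1/n)$, uniformly in that value.
Chebyshev's inequality yields $p_t\le P/P'+O(1/n)$. Letting $P'\uparrow P_R$ proves \eqref{eq:limit}.

Finally, $P/P_R\ge1-\varepsilon$ is equivalent to $R\le\sfC(P/(1-\varepsilon))$, which gives \eqref{eq:epscap}.
\end{proof}

The converse part used no condition on $K_n$. Thus pairwise independence always rules out vanishing error above $\sfC(P)$, and only the
strong converse is lost at the thresholds.

\begin{remark}[A per-blocklength form]\label{rem:quant}
By \eqref{eq:link} and the first line of \eqref{eq:spec}, an $(n,K,R,2)$ code with $R\ge\sfC(P)+7\gamma$ and $0<\gamma\le1$ decodes correctly
with probability at most $6e^{-\gamma^2n/(8K^3)}$. Hence every such code with error probability at most $\varepsilon<1$ satisfies
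\[
R\le\sfC(P)+7\sqrt{\frac{8K^3}n\log\frac6{1-\varepsilon}}
\]
whenever the square root is less than one. For fixed $K$ the remainder is $O(n^{-1/2})$, in place of the remainder slightly above
$n^{-1/4}$ in \cite[Remark~9]{HY}.
\end{remark}

%% ====================================================================
\section{Discussion}\label{sec:disc}

\begin{remark}[Relation to \cite{HY} and \cite{Tan26}]
The outline of Sec.~\ref{sec:upper} is that of \cite[Lemma~4]{HY}: a pathwise bound against a reference density, followed by a trace
identity as in \eqref{eq:Xi2}. The covariance $I+\gamma\Sigma$ is a smooth form of Tan's device of enlarging the reference variance in
directions of large input energy \cite{Tan26}.

What we add is Lemma~\ref{lem:res}, which removes structure that covariances cannot see. Suppose that two users of unit power
independently send $\pm\sqrt n$ in one uniformly chosen coordinate. Both covariances are the identity. Yet the inner product of the inputs
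is $\pm n$ with probability $1/n$, so its moment of order $2q$ is $n^{2q-1}$ rather than $O(n^q)$. Higher moments of the cross terms
therefore help only after the inputs are replaced by their residuals.

The bound of \cite{HY} tends to zero for $K=o(n^{1/6})$. By Corollary~\ref{cor:sc}, pairwise independence extends this range to
$K=o(\sqrt n)$ and no further. For fixed $K$, \eqref{eq:two} confirms the view of \cite[Remark~9]{HY} that polynomial decay comes from the
proof. In the range \eqref{eq:range}, however, no argument that uses only $t$-wise independence for a fixed $t$ can give faster than
polynomial decay. By \eqref{eq:link}, these limitations also apply to the tail of the information spectrum itself.
\end{remark}

\begin{remark}[Relation to other coding theorems]
The converses in \cite{FT16}, \cite{Kos22}, \cite{Tan26} concern a fixed number of mutually independent users. In that setting the order
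$n^{-1/2}$ in Remark~\ref{rem:quant} is due to Kosut \cite{Kos22} for two users. Our examples use dependent messages, and they give no lower
bound for the ordinary MAC.

The value in \eqref{eq:epscap} is the $\varepsilon$-capacity of the single-user Gaussian channel when the power is averaged over the codebook
\cite{Pol10}. There the transmitter saves power by giving up a fraction $\varepsilon$ of its messages. Here every codeword of every user meets
its power constraint, and the same effect arises from cancellation in the channel.
\end{remark}

\begin{remark}[Earlier work on limited independence]
It is known that the central limit theorem can fail for pairwise independent variables \cite{Jan88} and for three-wise independent
ones \cite{BLO21}. It is also known that four-wise independence suffices to control the variance of a squared sum \cite{AMS99}. The largest
probability that $h$-wise independent bits are all one was studied in \cite{BGP12} and \cite{PYY11}, and we use the latter in
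Lemma~\ref{lem:states}. Step~5 of Sec.~\ref{sec:upper} is a standard decoupling argument for $U$-statistics; see \cite{GLZ00}. To our
knowledge, the thresholds and the decay rates for the probability of correct decoding have not appeared before.
\end{remark}

%% ====================================================================
\section{Concluding Remarks}\label{sec:conc}

For equal powers with a fixed sum and subexponentially many users, we have found how much independence the sum-rate strong converse for
the Gaussian MAC requires. Pairs suffice exactly when $K=o(\sqrt n)$, triples exactly when $K=o(n)$, and quadruples always. Once $K$ exceeds
a large multiple of $n$, raising $t$ by four gains exactly one power of $n$.

Our bounds leave gaps in two ranges. The first is $K=o(\sqrt n)$. For $t=2$ and large fixed $K$, \eqref{eq:two} places the exponent of
correct decoding between the orders $K^{-3}$ and $K^{-2}$. We do not know its true order, or whether the decay is faster than polynomial for
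$K=n^\alpha$ with $1/3\le\alpha<1/2$. The second is $\sqrt n\ll K\ll n$ when $t\ge5$ is not a multiple of $4$. There Theorem~\ref{thm:poly}
only places $p_t$ between the orders $n^{-t/4}$ and $n^{-\lfloor t/4\rfloor}$.

%% ====================================================================
\appendices
\section{Proof of Lemma~\ref{lem:res}}\label{app:res}

Let $\mathcal B\equiv\{u:\|u\|^2\le b\}$. For $x\in\mathcal B$ and a probability measure $\rho$ on $\mathcal B$, the integral that defines $\jmath(x)$
lies in $[e^{-2b},1]$ and is weakly continuous in $\rho$. By bounded convergence, $\E\jmath(X)$ is continuous on the weakly compact set of
these measures. Let $\rho$ be a minimizer.

For $u\in\mathcal B$, mix $\rho$ with the point mass at $u$, with weights $1-\lambda$ and $\lambda$. The derivative of $\E\jmath(X)$ at $\lambda=0$ is
$1-\E e^{\jmath(X)-\|X-u\|^2/2}$, and it must be nonnegative. Thus
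\begin{equation}\label{eq:kkt}
\E e^{\jmath(X)-\|X-u\|^2/2}\le1.
\end{equation}
Projecting a point onto $\mathcal B$ does not increase its distance to any point of $\mathcal B$. Hence \eqref{eq:kkt} holds for every $u\in\R^n$.

Taking $u=0$ and using $\|X\|^2\le b$ gives \eqref{eq:res1}. Completing the square and applying \eqref{eq:kkt} at $u+v$,
\[
\E e^{\langle v,Y\rangle}=\int\E\bigl[e^{\jmath(X)-\|X-u\|^2/2+\langle v,X-u\rangle}\bigr]\rho(du)
=e^{\|v\|^2/2}\int\E\bigl[e^{\jmath(X)-\|X-u-v\|^2/2}\bigr]\rho(du)\le e^{\|v\|^2/2},
\]
which is \eqref{eq:res2}. Expanding \eqref{eq:res2} to first order at $v=0$ gives $\E Y=0$.

The quantity $\E[\jmath(X)-\|Y\|^2/2]$ is the average divergence of the conditional law of $U$ from $\rho$, so it is nonnegative. By
\eqref{eq:res1} and Jensen's inequality, $\E\jmath(X)\le b/2$. Hence $\E\|Y\|^2\le b$. Finally, $\|Y\|^2\le4b$ because $X$ and $U$ lie in
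$\mathcal B$.\hfill$\Box$

\section{Proof of Lemma~\ref{lem:slot}}\label{app:slot}

Since $P/\pi_0>P_R$, we can choose $P_0<P$ and $v_1<1/\pi_0$ with $v_1P_0>P_R$. Then $v_1>1$, and
$v_0\equiv(1-\pi_0v_1)/(1-\pi_0)$ lies in $(0,1)$. Fix $R'$ with $R<R'<\sfC(v_1P_0)$.

For $v>0$, let $\mu_v$ be the law on $\{\pm1\}^r$ whose density with respect to the uniform law is proportional to
\[
\exp\bigl((1-1/v)\,s(\sigma)^2/2\bigr)\,\mathbf 1\{|s(\sigma)|\le a\}.
\]
Fix $a$ and let $r\to\infty$. By the central limit theorem, the normalizing constant has a positive limit, so the density stays bounded.
Also, the law of $s(\sigma)$ under $\mu_v$ converges weakly, together with its second moment, to $\cN(0,v)$ conditioned on $[-a,a]$. As
$a\to\infty$, this conditioned law converges in the same sense to $\cN(0,v)$.

Put $\nu_1\equiv\mu_{v_1}$. The mutual information in (c) equals $I(s(\sigma);\sqrt{P_0}\,s(\sigma)+V_1)$, and mutual information is lower
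semicontinuous under weak convergence. We can therefore choose first $a$, and then $r_0\ge3$ and $\kappa\ge2$, so that the following hold for
all $r\ge r_0$. Property (c) is satisfied; $\nu_1$ and $\mu_{v_0/2}$ give mass at most $\kappa2^{-r}$ to each point; and
\begin{equation}\label{eq:between}
\int s^2\,d\mu_{v_0/2}\le\frac{1-\pi_0\int s^2\,d\nu_1}{1-\pi_0}\le1.
\end{equation}

Suppose that $t\le3$, and put $\pi\equiv\pi_0$. Under the uniform law, $s^2$ has mean $1$. By \eqref{eq:between}, there is a mixture $\nu_0$ of
$\mu_{v_0/2}$ and the uniform law such that $s^2$ has mean $1$ under $\pi\nu_1+(1-\pi)\nu_0$. Property (a) is then clear. The law
$\pi\nu_1+(1-\pi)\nu_0$ is exchangeable, so under it $\E s^2=1+(r-1)\E[\sigma_1\sigma_2]$. Hence every product of two distinct signs has
mean zero. Products of one or three signs have mean zero by the symmetry $\sigma\mapsto-\sigma$. This proves (b).

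Suppose that $t\ge4$. Put $\pi\equiv1/(2\kappa)$ and $\nu_0(\sigma)\equiv(2^{-r}-\pi\nu_1(\sigma))/(1-\pi)$. This is a symmetric probability law with
$\nu_0(\sigma)\le2\cdot2^{-r}$, which gives (a). The mixture $\pi\nu_1+(1-\pi)\nu_0$ is the uniform law, which gives (b).\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{FT16} S. L. Fong and V. Y. F. Tan, ``A proof of the strong converse theorem for Gaussian multiple access channels,''
\emph{IEEE Trans. Inf. Theory}, vol.~62, no.~8, 2016.

\bibitem{Dueck81} G. Dueck, ``The strong converse to the coding theorem for the multiple-access channel,''
\emph{J. Combin. Inform. System Sci.}, vol.~6, 1981.

\bibitem{Ahl82} R. Ahlswede, ``An elementary proof of the strong converse theorem for the multiple-access channel,''
\emph{J. Combin. Inform. System Sci.}, vol.~7, 1982.

\bibitem{Kos22} O. Kosut, ``A second-order converse bound for the multiple-access channel via wringing dependence,''
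\emph{IEEE Trans. Inf. Theory}, vol.~68, no.~6, 2022.

\bibitem{Tan26} V. Y. F. Tan, ``Second-order asymptotics for the Gaussian multiple-access channel at corner points,''
arXiv:2608.18231, 2026.

\bibitem{HY} T. S. Han and H. Yagi, ``Information-spectrum methods for multiple-access channels---Part III: The strong converse in the
$K$-user Gaussian case,'' arXiv:2611.16664, 2026.

\bibitem{CCG17} X. Chen, T.-Y. Chen, and D. Guo, ``Capacity of Gaussian many-access channels,''
\emph{IEEE Trans. Inf. Theory}, vol.~63, no.~6, 2017.

\bibitem{VH94} S. Verd\'u and T. S. Han, ``A general formula for channel capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~4, 1994.

\bibitem{Csi74} I. Csisz\'ar, ``On an extremum problem of information theory,'' \emph{Studia Sci. Math. Hungar.}, vol.~9, 1974.

\bibitem{KV12} V. Kostina and S. Verd\'u, ``Fixed-length lossy compression in the finite blocklength regime,''
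\emph{IEEE Trans. Inf. Theory}, vol.~58, no.~6, 2012.

\bibitem{Ros70} H. P. Rosenthal, ``On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables,''
\emph{Israel J. Math.}, vol.~8, 1970.

\bibitem{LT91} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{PYY11} R. Peled, A. Yadin, and A. Yehudayoff, ``The maximal probability that $k$-wise independent bits are all 1,''
\emph{Random Structures Algorithms}, vol.~38, 2011; arXiv:0801.0059.

\bibitem{OZ18} R. O'Donnell and Y. Zhao, ``On closeness to $k$-wise uniformity,'' in \emph{Proc. APPROX/RANDOM}, 2018; arXiv:1806.03569.

\bibitem{OD14} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{Sha57} C. E. Shannon, ``Certain results in coding theory for noisy channels,'' \emph{Inform. Control}, vol.~1, 1957.

\bibitem{Pol10} Y. Polyanskiy, ``Channel coding: Non-asymptotic fundamental limits,'' Ph.D. dissertation, Princeton University, 2010.

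\bibitem{Jan88} S. Janson, ``Some pairwise independent sequences for which the central limit theorem fails,''
\emph{Stochastics}, vol.~23, 1988.

\bibitem{BLO21} G. Boglioni Beaulieu, P. Lafaye de Micheaux, and F. Ouimet, ``Counterexamples to the classical central limit theorem for
triplewise independent random variables having a common arbitrary margin,'' \emph{Dependence Modeling}, vol.~9, 2021.

\bibitem{AMS99} N. Alon, Y. Matias, and M. Szegedy, ``The space complexity of approximating the frequency moments,''
\emph{J. Comput. System Sci.}, vol.~58, 1999.

\bibitem{BGP12} I. Benjamini, O. Gurel-Gurevich, and R. Peled, ``On $k$-wise independent distributions and Boolean functions,''
arXiv:1201.3261, 2012.

\bibitem{GLZ00} E. Gin\'e, R. Lata{\l}a, and J. Zinn, ``Exponential and moment inequalities for $U$-statistics,''
in \emph{High Dimensional Probability II}. Birkh\"auser, 2000.

\end{thebibliography}

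\end{document}
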